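# Local Optimality of Topological Swaps via Re-Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TOPO algorithm of Deng, Bello, Aragam and Ravikumar minimizes a differentiable score over weighted directed acyclic graphs by searching through topological orders. Its main guarantee says that the output is a KKT point, and a local minimum for convex scores, provided that either all order-constrained solutions are connected or the score is separable. We give one short proof of both cases. The proof holds the parameters fixed and varies the order. A violated KKT condition exhibits a topological sort of the current point for which that point is not stationary. A connected point has no such sort, and at any other point such a sort is an improving move. The argument needs one elementary lemma on walks, and it shows that separability can be dropped. A three-node example shows that the second case requires the order update used in the original proof and fails for plain transpositions.

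## 1 Introduction

Continuous methods for learning a directed acyclic graph (DAG), beginning with NOTEARS (Zheng et al., 2018), lead to programs of the form

$$
\min_\Theta\ Q(\Theta)\quad\text{subject to}\quad h(W(\Theta))=0. \tag{1}
$$

Here $Q$ is a differentiable score, $W(\Theta)$ is a nonnegative adjacency matrix on $d$ nodes, and $h$ vanishes exactly on acyclic graphs.

The TOPO algorithm of Deng et al. (2023) attacks (1) by minimizing $Q$ for a fixed order of the nodes and then changing the order. A minimizer for one order need not be a local minimum of (1). Their main result is that TOPO nevertheless lowers the score at each iteration and returns a Karush–Kuhn–Tucker (KKT) point, which is a local minimum if $Q$ is convex. The result has two cases, numbered here as in the arXiv version:

- Their Theorem 2 assumes that the solution for every order is *connected*. Its conclusion holds at every iterate.
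- Their Theorem 3 assumes that $Q$ is *separable* across nodes. Its conclusion holds at the output.

The original proofs go through six intermediate statements and several results of Wei et al. (2020). We replace this chain by a direct argument about the topological sorts of a single point.

**Contributions.**

1. We prove both cases together (Theorem 1). The proof in Appendix A is self-contained and allows vector-valued edge parameters and additional unconstrained parameters.
2. We remove the separability assumption.
3. We identify the order update that the second case requires. It is the one in the appendix of Deng et al., which their own proof uses. If their main-text pseudocode is read literally, with transpositions only, their Theorem 3 is false (Example 1). Their Theorem 2 holds under either reading.

## 2 Related Work

The closest work is that of Deng et al. (2023) and Wei et al. (2020). Wei et al. interpreted $\nabla h$ through directed walks, derived the KKT conditions used below, and proved them sufficient for local minimality under a convex score. Our Lemma 1 restates their Theorem 1 and Lemma 3 in terms of orders, and we reprove it. The choice of a large multiplier for $h$ also comes from these two papers. The algorithm, and the idea that a violated KKT condition points to a better order, are due to Deng et al. We know of no other proof of their guarantee.

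Among later papers, Shridharan and Iyengar (2025) prove convergence to coordinate-wise stationary points for a different local search, built on higher derivatives of the constraint. Wu et al. (2026) use the acyclic coordinate subspaces through a DAG to study the order to which smooth constraints vanish.

Two older ideas are also relevant. Search over orders goes back at least to Teyssier and Koller (2005); see also Park and Klabjan (2017). Testing stationarity on every piece of a union that contains the given point is standard for programs with complementarity or other combinatorial structure (Luo et al., 1996; Scholtes, 2002). We apply that viewpoint with one piece for each order, but use no theorem from this literature.

## 3 Notation and Background

### 3.1 Parameters and scores

Write $\Theta=(\theta,\tilde\theta)$. The part $\theta$ has a scalar or vector block $\theta_{ij}$ for each pair of nodes $i,j\in[d]$, and $\tilde\theta$ holds any remaining parameters. Set $W(\Theta)_{ij}=\|\theta_{ij}\|_1$. The graph of $\Theta$ has an edge $i\to j$ when $\theta_{ij}\ne0$. A loop counts as a cycle.

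The score $Q$ is any differentiable function of $\Theta$. At a given point we write

$$
g_{ij}=\frac{\partial Q}{\partial\theta_{ij}}(\Theta),\qquad \tilde g=\frac{\partial Q}{\partial\tilde\theta}(\Theta).
$$

### 3.2 The acyclicity function

**Condition 1.** $h(B)=\sum_{k=1}^d c_k\operatorname{Tr}(B^k)$, with every $c_k>0$.

We assume this throughout, and write $H$ for the gradient of $h$ at $B=W(\Theta)$. Differentiating the traces gives

$$
H_{ij}=\sum_{k=1}^d k\,c_k\,(B^{k-1})_{ji}. \tag{2}
$$

Since $h(W(\Theta))\ge0$, the constraint in (1) can equally be written $h(W(\Theta))\le0$.

### 3.3 Optimality conditions

Following Wei et al. and Deng et al., one makes (1) smooth by writing $\theta=\theta^+-\theta^-$ with $\theta^\pm\ge0$ and replacing $\|\theta_{ij}\|_1$ by $\mathbf 1^\top(\theta^+_{ij}+\theta^-_{ij})$. A feasible $\Theta$ is a *KKT point* if $\theta^\pm=\max(\pm\theta,0)$ satisfies the KKT conditions of that program. Explicitly, there is a $\lambda$ such that, for all $i,j$ and both signs,

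$$
M^\pm_{ij}:=\lambda H_{ij}\mathbf 1\pm g_{ij}\ge0,\qquad \theta^\pm_{ij}\circ M^\pm_{ij}=0,\qquad \tilde g=0. \tag{3}
$$

Inequalities and the product $\circ$ are entrywise.

## 4 Topological Swaps and Re-Sorting

### 4.1 Background: Optimization for a fixed order

For a linear order $\pi$ of the nodes, write $i\prec_\pi j$ if $i$ comes strictly before $j$. Define the linear subspace

$$
L_\pi=\{\Theta:\ \theta_{ij}=0\text{ unless }i\prec_\pi j\}.
$$

We say that $\pi$ *sorts* $\Theta$ if $\Theta\in L_\pi$, that is, if $\pi$ is a topological sort of its graph.

A point $\Theta\in L_\pi$ is *$\pi$-stationary* if $\nabla Q(\Theta)\perp L_\pi$. Equivalently, $\tilde g=0$ and $g_{ij}=0$ whenever $i\prec_\pi j$.

Deng et al. define $\Theta^*_\pi$ to be a minimizer of $Q$ on $L_\pi$. We allow it to be any fixed $\pi$-stationary point, and call the inner solutions *exact* when all of them are minimizers. For convex $Q$, exactness is automatic.

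**Definition 1** (Deng et al., 2023). The point $\Theta^*_\pi$ is *connected* if its graph contains a directed path from $i$ to $j$ whenever $i\prec_\pi j$.

### 4.2 Algorithm

TOPO selects candidate pairs by thresholding $H_{ij}$ and $\|g_{ij}\|_1$. With both thresholds at zero, the candidate set is

$$
\mathcal Y(\Theta)=\{(i,j):\ H_{ij}=0,\ g_{ij}\ne0\}.
$$

This set is empty at every KKT point, since (3) gives $\pm g_{ij}\ge0$ when $H_{ij}=0$.

We need only two features of the algorithm.

**(D) Descent.** At the current order $\pi$, the algorithm examines finitely many trial orders $\sigma$. If some satisfy $Q(\Theta^*_\sigma)<Q(\Theta^*_\pi)$, it moves to one of them. Otherwise it returns $\Theta^*_\pi$.

**(R) Re-sorting.** If $\mathcal Y(\Theta^*_\pi)\neq\emptyset$, then for at least one pair $(i,j)$ in this set, some trial order sorts $\Theta^*_\pi$ and puts $i$ before $j$.

Algorithm 1 of Deng et al. obeys (D), whatever its thresholds and order update. So does its greedy variant.

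Rule (R) is supplied by their full procedure (Algorithms 2 and 4). For each $(i,j)\in\mathcal Y(\Theta^*_\pi)$, the routine UpdateSort replaces $\theta_{ij}$ by $\theta_{ij}-\epsilon g_{ij}$ and sorts the resulting graph. Since $g_{ij}\ne0$, stationarity rules out $i\prec_\pi j$, so $\theta_{ij}$ was zero. The routine therefore sorts the current graph with the edge $i\to j$ added, as (R) requires.

The two printed versions of TOPO differ on ties and on when to exit. We accept only strict improvements, as their Algorithm 1 does. For their Theorem 3, we take the UpdateSort branch to run whenever $\mathcal Y(\Theta^*_\pi)\ne\emptyset$, as their proof does. Example 3 shows that this convention is needed.

### 4.3 Analysis

Everything we need about $h$ is contained in one lemma.

**Lemma 1.** *A point $\Theta$ is feasible for (1) if and only if some order sorts it. At a feasible point, $H\ge0$ and*

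$$
H_{ij}=0\iff\text{some order sorts }\Theta\text{ and puts }i\text{ before }j.
$$

Thus each pair in $\mathcal Y(\Theta)$ exhibits a subspace $L_\sigma$ that *already contains* $\Theta$ and on which $\Theta$ is not stationary. Both cases of the theorem follow from this observation.

**Theorem 1.** *Let $Q$ be differentiable and let $h$ satisfy Condition 1. An algorithm obeying (D) strictly lowers the score at each move and stops after fewer than $d!$ moves. Suppose that $\Theta=\Theta^*_\pi$ is either*

*(a) connected, or*

*(b) the output of an algorithm obeying (D) and (R), with exact inner solutions.*

*Then $\Theta$ is a KKT point. If $Q$ is convex, $\Theta$ is also a local minimum of (1).*

Applying (a) to every iterate gives Theorem 2 of Deng et al. Case (b) gives their Theorem 3, with their definition of $\Theta^*_\pi$ and without separability.

**Remark 1** (Inexact solvers). Remark 4 of Deng et al. allows the inner problem to be solved only to stationarity. Theorem 1 covers this in case (a), and in case (b) for convex $Q$. For nonconvex $Q$, case (b) fails with arbitrary stationary points (Example 2).

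However, exactness is used only to improve on a point $\Theta\in L_\sigma$ that is not $\sigma$-stationary. A strict descent method started at $\Theta$ and run to stationarity does this too, so any output obtained with such a solver is a KKT point. The inner solutions then depend on the history of the run. Termination still follows if $Q$ has finitely many stationary values on each $L_\sigma$.

**Remark 2** (Other constraints). The proof is unchanged for a series $h(B)=\sum_{k\ge1}c_k\operatorname{Tr}(B^k)$ with positive coefficients, on matrices whose spectral radius is below the radius of convergence. This includes $\operatorname{Tr}(e^B)-d$ and the function $-\log\det(I-B)$ of Bello et al. (2022).

### 4.4 Comparison to previous work

Both proofs start from the interpretation of $h$ and $\nabla h$ through walks. They differ afterwards as follows.

| Task | Deng et al. (2023) | Appendix A |
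|---|---|---|
| Find a better order | Perturb the point, then use separability to argue that it stays acyclic (their Lemmas 2 and 3; Wei et al., Lemmas 6 and 8) | The unchanged point lies in $L_\sigma$ and is not stationary there |
| Treat connected points | A separate check of four conditions | The same observation, with $\sigma=\pi$ forced |
| Verify (3) | An intermediate criterion, with feasibility recovered from $B\circ\nabla h(B)=0$ (their Lemma 1 and Corollary 2; Wei et al., Lemma 4) | The same multiplier, substituted directly |
| Prove local minimality | Pass from KKT to an auxiliary program with forbidden edges, then use continuity of $\nabla h$ (their Lemma 5 and Theorem 4) | A sort of a nearby feasible point also sorts $\Theta$ |

We thus need no perturbed point, no separability and no auxiliary program. Local minimality is proved without multipliers.

The next example shows that (R) cannot be replaced by transposing $i$ and $j$.

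**Example 1.** Let $d=3$ and $Q(\theta)=\|\theta-E_{12}-E_{31}\|_F^2$, where the $E_{ij}$ are matrix units. This score is separable and strongly convex. Its minimum on $L_\pi$ is the number of edges among $1\to2$ and $3\to1$ that point backwards in $\pi$.

The order $(1,2,3)$ has solution $E_{12}$ and score $1$. Its three transpositions $(2,1,3)$, $(1,3,2)$ and $(3,2,1)$ have scores $2$, $1$ and $1$. An algorithm that obeys (D) and tries only transpositions therefore returns $E_{12}$.

But $E_{12}+tE_{31}$ is acyclic and has score $(1-t)^2$, so $E_{12}$ is not a local minimum. It is not a KKT point either, because $(3,1)\in\mathcal Y(E_{12})$. Rule (R) tries the order $(3,1,2)$, whose score is $0$.

This failure cannot occur for unpenalized linear least squares (Appendix B.2).

## 5 Conclusion

The guarantees for TOPO rest on one property: the point in question is stationary for every order that sorts it. Connectedness ensures this because only one order sorts the point. Re-sorting ensures it at termination because any violation yields an improving move. Neither argument uses the form of the score. Our bound on the number of moves is the trivial one, and we do not address the complexity question raised by Deng et al.

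## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 1

Let $B=W(\Theta)$. The entry $(B^m)_{ji}$ is nonnegative, and it is positive exactly when there is a walk of length $m$ from $j$ to $i$. A cycle has at most $d$ edges, so $h(B)=0$ exactly when the graph is acyclic, that is, when it has a topological sort.

A path has at most $d-1$ edges, so (2) shows that $H_{ij}\ge0$, with equality exactly when there is no path from $j$ to $i$. (For $i=j$, the path of length zero counts.) In an acyclic graph, this means that adding $i\to j$ creates no cycle, or equivalently that some topological sort puts $i$ before $j$. ∎

### A.2 Proof of Theorem 1

Under (D), each move strictly lowers the score. No order is visited twice, so there are fewer than $d!$ moves. Now let $\Theta=\Theta^*_\pi$ satisfy (a) or (b). Being $\pi$-stationary, it is feasible and has $\tilde g=0$.

**Step 1: $H_{ij}=0$ implies $g_{ij}=0$.** Otherwise there are a pair $(i,j)\in\mathcal Y(\Theta)$ and an order $\sigma$ that sorts $\Theta$ with $i\prec_\sigma j$. In case (a), Lemma 1 provides $\sigma$. In case (b), take the pair and the trial order that (R) provides at the last iteration. Since $g_{ij}\ne0$, the point $\Theta\in L_\sigma$ is not $\sigma$-stationary.

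- In case (a), every topological sort respects directed paths, so connectedness forces $\sigma=\pi$. This contradicts $\pi$-stationarity.
- In case (b), $\Theta$ does not minimize $Q$ on $L_\sigma$, so $Q(\Theta^*_\sigma)<Q(\Theta)$. By (D), the algorithm would not have stopped.

**Step 2: KKT conditions.** By Step 1 and $H\ge0$, a large enough $\lambda\ge0$ satisfies $\|g_{ij}\|_\infty\le\lambda H_{ij}$ for all $i,j$. Hence $M^\pm\ge0$. If $\theta_{ij}\ne0$, then $i\prec_\pi j$, so $H_{ij}=0$ by Lemma 1 and $g_{ij}=0$ by Step 1. Thus $M^\pm_{ij}=0$ on every nonzero block, and (3) holds.

**Step 3: Local minimality.** Let $\Theta'$ be feasible and close enough to $\Theta$ that every nonzero block of $\theta$ is nonzero in $\theta'$. Choose an order $\sigma$ that sorts $\Theta'$. Every edge of $\Theta$ is an edge of $\Theta'$, so $\sigma$ sorts $\Theta$ too. By Lemma 1 and Step 1, $g_{ij}=0$ whenever $i\prec_\sigma j$, so $\nabla Q(\Theta)\perp L_\sigma$. If $Q$ is convex, then since $\Theta'-\Theta\in L_\sigma$,

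$$
Q(\Theta')\ \ge\ Q(\Theta)+\langle\nabla Q(\Theta),\Theta'-\Theta\rangle\ =\ Q(\Theta).\qquad ∎
$$

## Appendix B: Additional Discussion of the Hypotheses

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 Inner solutions and the exit test

**Example 2** (Arbitrary stationary points do not suffice in case (b)). Let $d=2$ and take the separable score

$$
Q=\theta_{12}^2+\frac{\theta_{21}}{1+\theta_{21}^2}.
$$

The order $(1,2)$ has solution $0$, with score $0$. For the order $(2,1)$, a solver may return the stationary point $\theta_{21}=1$, with score $1/2$. The search then stays at $0$. This is not a KKT point, since $H_{21}=0$ and $g_{21}=1$.

**Example 3** (A thresholded exit test does not suffice). The outer loop of Algorithm 2 of Deng et al. runs while the set

$$
\{(i,j):H_{ij}\le\tau,\ \|g_{ij}\|_1>\xi\}
$$

is nonempty. The thresholds are chosen from a grid to bring the size of this set closest to a target.

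Take $Q(\theta)=\|\theta-E_{21}-E_{31}-E_{32}\|_F^2$ and $\pi=(1,2,3)$, so that $\Theta^*_\pi=0$. The set has three elements if $\xi<2$ and none if $\xi\ge2$, and their grid contains values in both ranges. With target size $1$, the empty set is chosen. The loop is never entered, although $\mathcal Y(0)\ne\emptyset$. Checking $\mathcal Y$ before exiting, as (R) requires, prevents this.

### B.2 Linear least squares

For the score $Q(\theta)=\frac1{2n}\|\mathbf X-\mathbf X\theta\|_F^2$ with any data matrix $\mathbf X\in\mathbb R^{n\times d}$, every $\Theta^*_\pi$ is a KKT point and a local minimum. Neither connectedness nor (R) is needed. The reason is the classical Gram–Schmidt orthogonality of successive regression residuals.

Let $\theta=\Theta^*_\pi$, and let $x_j$ and $r_j$ be the columns of $\mathbf X$ and $R=\mathbf X(I-\theta)$. Then $g_{ij}=-x_i^\top r_j/n$, so stationarity gives $x_i\perp r_j$ for $i\prec_\pi j$. Each $r_i$ is a combination of $x_i$ and the columns preceding it in $\pi$, so the residuals are pairwise orthogonal. Since $\theta^d=0$, we have $\mathbf X=R\sum_{m=0}^{d-1}\theta^m$, and hence

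$$
g_{ij}=-\frac{\|r_j\|_2^2}{n}\sum_{m=0}^{d-1}(\theta^m)_{ji}.
$$

If $H_{ij}=0$, there is no walk from $j$ to $i$, and the sum vanishes. This is the conclusion of Step 1, and Steps 2 and 3 apply unchanged.
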